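# Local Repair of Monge Matrices with Theoretical Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Many fast algorithms, including the fastest constructions of Sato and Matsui for the partitioned learned Bloom filter (PLBF), assume that an implicit matrix is Monge. However, real inputs violate this assumption, and reading the whole matrix to repair it cancels the speedup. We show that the repair can be done locally. For every $n\times n$ matrix $A$, our *basic filter* answers each query to an exactly Monge matrix $B$ by reading $\mathcal O(\log^2 n)$ entries of $A$. In the maximum norm, $B$ is at most $4\log n$ times as far from $A$ as the nearest Monge matrix is. Thus, every algorithm for Monge matrices can be run on arbitrary matrices, with polylogarithmic overhead and this bound on the change of its input. A randomized version gives guarantees in expectation for all entrywise $\ell_\alpha$ norms and for sparse outliers. We prove that $q\ge\log n$ probes per query force a ratio of $\Omega(\log n/\log q)$, even with randomization and $n^{2-\Omega(1)}$ preprocessing probes. Our *block filter* shows that polynomially many probes, with any positive exponent, suffice for a constant ratio. Our *relative filter* handles relative errors for Monge matrices with a zero first row and column, after preprocessing that is near-linear when the range of values is polynomial. As an application, we select PLBF thresholds over $N$ segments in $\mathcal O(N\log^3N)$ time for any number of regions, with an instance-specific bound on the lost divergence.

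## 1 Introduction

The Monge property allows an algorithm to solve a problem about a matrix while reading very few of its entries. Row maxima [1], optimal partitions into $k$ intervals [8], selection [6], and submatrix maximum queries [14] are all accelerated in this way. Sato and Matsui [19] applied the idea to the construction of PLBF [20], whose matrix is Monge when the score distribution is *ideal*.

However, none of their real datasets is ideal. They therefore introduced a measure $\delta_{\max}$ of the violations and used it to bound the error of one algorithm, monotone maxima. They left open whether a similar bound holds for SMAWK, because the effect of its discarded columns is hard to control. This difficulty is not specific to SMAWK. Any algorithm that infers unread entries from Monge inequalities needs a new analysis once those inequalities fail. We ask whether one method can protect all such algorithms.

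We propose three methods that stand between an algorithm and its input and present an exactly Monge matrix. The *basic filter* uses $\mathcal O(\log^2n)$ probes per entry, needs no bound on the violations, and changes no entry by more than $\delta_{\max}$. The quantity that Sato and Matsui derived from one search procedure therefore controls every filtered Monge algorithm. The *block filter* trades more probes for less error. The *relative filter* turns relative error $\varepsilon\le 1/10$ in a Monge interval cost into relative error $\mathcal O(\varepsilon\log^2n)$.

We also prove a lower bound, shown with the additive guarantees in Table 1. Among filters with polylogarithmically many probes, the error of the basic filter is optimal up to a factor $\mathcal O(\log\log n)$. A constant ratio is possible exactly when $n^{\Omega(1)}$ probes are allowed.

**Table 1.** Repair of an $n\times n$ matrix at maximum-norm distance $\eta$ from the Monge matrices. Here $\beta\in(0,1)$ is fixed and $n$ is large.

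| Method | Probes per entry | Error |
|---|---|---|
| Linear programming | $n^2$ | $\eta$ |
| Adding a quadratic term, as in [9] ($\eta$ known) | $1$ | $\mathcal O(n^2\eta)$ |
| Basic filter | $\mathcal O(\log^2n)$ | $4\eta\log n$ |
| Block filter | $n^\beta$ | $\mathcal O(\eta/\beta^2)$ |
| Any filter, in the worst case | $q\ge\log n$ | $\Omega(\eta\log n/\log q)$ |

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 presents the three methods, and Section 5 the lower bound. Section 6 gives applications. Longer proofs appear in the appendices.

## 2 Related Work

We first review imperfect Monge structure (Section 2.1) and then local repair of other properties (Section 2.2).

### 2.1 Monge Matrices and Their Perturbations

Burkard et al. [5] survey algorithms for exactly Monge inputs. The closest predecessor of our work is the error analysis of Sato and Matsui [19], from which we take the recursion defining $\delta_{\max}$. Luo and Yang [15] bound transport regret through local Monge defects, and Chen [7] studies dynamic programming with few violated inequalities. These results concern particular problems. Hütter et al. [12] estimate a Monge matrix from noisy observations. Gorbachev [10] approximates an exactly Monge matrix by one with a sparse representation.

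Chierichetti et al. [9] make an approximately submodular function submodular by adding a quadratic term, and then run existing algorithms on the result. We follow this black-box strategy. For matrices, their method adds $4\eta\,ij$ to entry $(i,j)$, which gives the second row of Table 1.

### 2.2 Local Filters

Filters were introduced for monotonicity by Ailon et al. [3], and local filters by Saks and Seshadhri [18]. Jha and Raskhodnikova [13] repair Lipschitz functions along search trees, and our one-dimensional step is of this kind. Awasthi et al. [4] prove lower bounds for both properties. Parnas et al. [17] test the Monge property using products of search paths, which also appear in our analysis. We know of no earlier Monge filter with polylogarithmic probe complexity and a subpolynomial ratio.

We borrow three further ideas. Our queries resemble rank queries in a wavelet tree [11]. Our analysis of random pivots uses a pairing argument in the style of [2]. The staircases of the relative filter are a form of shallow cutting [16].

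## 3 Preliminaries

This section defines filters (Section 3.1) and recalls the PLBF objective (Section 3.2). Logarithms have base 2, $[n]=\{1,\dots,n\}$, and $n\ge2$. Arithmetic operations and probes take unit time.

### 3.1 Monge Matrices and Filters

For $i\le i'$ and $j\le j'$, the *mass* of the rectangle $[i,i']\times[j,j']$ in $A$ is
$$\mu_A(i,i';j,j')=A[i,j]+A[i',j']-A[i,j']-A[i',j].$$
A *cell* is a rectangle with $i'=i+1$ and $j'=j+1$. The mass of a rectangle is the sum of the masses of its cells. We write $A[i]$ for row $i$.

**Definition 1.** A matrix is *Monge* if all its masses are nonnegative. Equivalently, the difference $A[i+1]-A[i]$ is a nondecreasing sequence for every $i$. We write $\operatorname{dist}(A)$ for the minimum of $\|A-M\|_\infty$ over Monge matrices $M$.

All norms are entrywise. This sign convention suits maximization, and negation gives the other convention.

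**Definition 2.** A *$q$-probe filter* receives a position $(i,j)$, reads at most $q$ entries of $A$, and returns $B[i,j]$, where $B$ is Monge. Queries share no state except a read-only random seed. The filter has *ratio* $K$ if $\|B-A\|_\infty\le K\operatorname{dist}(A)$ for every $A$.

In a binary search tree on $[n]$, let $\operatorname{Anc}(p)$ be the set of ancestors of $p$, including $p$. The *neighbors* $l<p<r$ are the closest proper ancestors on each side. Either may be missing, and we omit terms that involve a missing neighbor. A *balanced* tree splits each interval at its midpoint and has depth at most $\log n$.

Given a tree on the rows, define, following [19],
$$\Delta(i,i')=\max_{j\le j'}\bigl(-\mu_A(i,i';j,j')\bigr),$$
$$\delta(p)=\max\{0,\ \delta(l)+\Delta(l,p),\ \delta(r)+\Delta(p,r)\},\qquad \delta_{\max}=\max_p\delta(p).$$
Since $\Delta(i,i')\le4\operatorname{dist}(A)$, a balanced tree gives
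$$\delta_{\max}\le4\operatorname{dist}(A)\log n.\tag{1}$$

We also use *$b$-ary levels with offset $z$*. Put $h=\lceil\log_bn\rceil+1$, $P_0=\varnothing$, and
$$P_s=\{i\in[n]:i\equiv z \pmod{b^{h-s}}\}\qquad(1\le s\le h).$$
A *gap* of level $s$ is a maximal interval of $[n]\setminus P_{s-1}$. It contains at most $b-1$ indices of $P_s$, called its *new* indices. For $b=2$, the levels define a search tree of depth less than $h$.

### 3.2 Partitioned Learned Bloom Filter

PLBF groups $N$ consecutive score segments into $k$ regions. Segment $i$ has key probability $g_i$ and non-key probability $h_i$, which we assume positive. If segments $i,\dots,p$ have total probabilities $G$ and $H$, put $d_{\rm KL}(i,p)=G\log(G/H)$. The *divergence* $D$ of a partition is the sum of these values over its regions.

Let $\mathcal S$ be the key set, $F$ the target false positive rate, and $c$ the constant of the backup filters. A partition needs at least
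$$c|\mathcal S|\bigl(\log(1/F)-D\bigr)\tag{2}$$
bits of backup filters. Equality holds if $FG/H\le1$ in every region [19, 20]. The distribution is *ideal* if $g_i/h_i$ is nondecreasing, and then $d_{\rm KL}$ satisfies the Monge inequalities [19, Lemma 1].

## 4 Local Repair Methods

All three methods repair simpler pieces of the matrix and then combine them. Section 4.1 uses triples of rows, Section 4.2 uses blocks, and Section 4.3 uses regions whose entries have similar magnitudes.

### 4.1 Basic Filter

The basic filter inserts the rows in the order of a search tree. The main issue is error propagation. If an insertion multiplied the existing error by any constant greater than 1, the final error would be polynomial in $n$. Our insertion only adds to the error.

#### 4.1.1 Repairing One Sequence

Fix a search tree on the columns. For $x\in\mathbb R^n$, define $\tilde x$ from the root downward by
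$$\tilde x_j=\operatorname{median}(\tilde x_{j^-},x_j,\tilde x_{j^+}).$$
Here $j^-<j<j^+$ are the neighbors of $j$, and missing values are $-\infty$ and $+\infty$, respectively.

**Lemma 1.** The sequence $\tilde x$ is nondecreasing, and
$$\min\{x_a:a\in\operatorname{Anc}(j),\,a\ge j\}\le\tilde x_j\le\max\{x_a:a\in\operatorname{Anc}(j),\,a\le j\}.$$

*Proof.* Each value is inserted between the values of its neighbors, so the order is preserved. The upper bound follows by induction from $\tilde x_j\le\max(x_j,\tilde x_{j^-})$. The lower bound is symmetric. ∎

#### 4.1.2 Inserting Rows

The next lemma replaces the outer rows of a Monge matrix without amplifying the change.

**Lemma 2 (gluing).** Let $L$ be a Monge matrix with rows $0,\dots,m$, where $m\ge1$. Let $u,v$ be rows such that $v-u$ is nondecreasing. There is a Monge matrix $B$ with $B[0]=u$ and $B[m]=v$ such that every $B[a,j]-L[a,j]$ lies between $u_j-L[0,j]$ and $v_j-L[m,j]$.

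*Proof.* Put $\Gamma(j)=(L[a,j]-L[a-1,j])_{a=1}^m$. These points are coordinatewise nondecreasing in $j$. Join consecutive points by raising their coordinates one at a time, in a fixed order. Extend the resulting curve along the first coordinate, to $-\infty$ at its start and to $+\infty$ at its end.

Any two points of the curve are comparable. Hence, for each real $s$, it has exactly one point $\gamma(s)$ with coordinate sum $s$, and $\gamma$ is coordinatewise nondecreasing. Define
$$B[a,j]=u_j+\sum_{a'=1}^{a}\gamma_{a'}(v_j-u_j).\tag{3}$$
The outer rows are $u$ and $v$. Consecutive rows differ by $\gamma_a(v_j-u_j)$, which is nondecreasing in $j$, so $B$ is Monge.

Finally, $\gamma(v_j-u_j)$ and $\Gamma(j)$ are comparable. Thus $B[a,j]-L[a,j]$ is monotone in $a$ and lies between its first and last values. ∎

If only $u$ is prescribed, *gluing* means adding $u-L[0]$ to every row of $L$. The case of only $v$ is symmetric. If neither is prescribed, gluing returns $L$.

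We can now define the basic filter. Fix a search tree on the rows, and process parents before children. For a row $p$ with neighbors $l,r$:

1. Put $x=A[p]-A[l]$ and $y=A[r]-A[p]$.
2. Form the Monge matrix $L$ with rows $A[p]-\tilde x$, $A[p]$, and $A[p]+\tilde y$.
3. Glue $L$ to $B[l]$ and $B[r]$. The row that replaces $A[p]$ is $B[p]$.

#### 4.1.3 Theoretical Guarantees for Fixed Trees

Although these steps describe entire rows, one entry can be computed without constructing any row.

**Theorem 1.** For every $A$, the matrix $B$ is Monge. With balanced trees, any entry $B[i,j]$ can be computed deterministically in $\mathcal O(\log^2n)$ time, without preprocessing.

*Proof.* When $p$ is inserted, its neighbors are the closest rows already present. Gluing makes $B[p]-B[l]$ and $B[r]-B[p]$ nondecreasing. By induction, $B$ is Monge.

To compute $B[i,j]$, descend the row tree to $i$, keeping only $B[l,j]$ and $B[r,j]$. At a row with two neighbors, (3) requires $\gamma(s)$ for the single value $s=B[r,j]-B[l,j]$. Descend the column tree, going left at column $a$ exactly when $s<\tilde x_a+\tilde y_a$. Each visited column needs three probes, because its neighbors have already been visited.

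This search ends between two adjacent columns or beyond an end column. In either case it identifies the piece of the curve containing $\gamma(s)$. A row with one neighbor needs only $\tilde x_j$ or $\tilde y_j$, which also takes one descent. The total cost is proportional to the product of the tree heights. ∎

**Theorem 2.** For any trees and every $A$, we have $|B[i,j]-A[i,j]|\le\delta(i)$. Moreover, for every Monge matrix $M$,
$$|B[i,j]-A[i,j]|\le4\operatorname{depth}(i)\max_{\operatorname{Anc}(i)\times\operatorname{Anc}(j)}|A-M|.\tag{4}$$
In particular, $B=A$ when $A$ is Monge, and balanced trees give ratio $4\log n$.

*Proof.* Write $e=B-A$. The outer rows of $L$ differ from $A[l]$ and $A[r]$ by $x-\tilde x$ and $\tilde y-y$. Its remaining row is $A[p]$. Lemma 2 therefore gives
$$|e[p,j]|\le\max\bigl\{0,\ |e[l,j]|+|\tilde x_j-x_j|,\ |e[r,j]|+|\tilde y_j-y_j|\bigr\}.\tag{5}$$
The same inequality holds directly when a neighbor is missing.

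By Lemma 1, $|\tilde x_j-x_j|$ is at most the largest value of $x_a-x_{a'}$ over $a\le a'$ in $\operatorname{Anc}(j)$. Since $x_a-x_{a'}=-\mu_A(l,p;a,a')$, this is at most $\Delta(l,p)$. For $p\in\operatorname{Anc}(i)$, it is also at most four times the maximum in (4), because $\mu_M\ge0$. The corresponding bounds hold for $y$. Both claims follow from (5) by induction on depth. ∎

#### 4.1.4 Theoretical Guarantees for Random Trees

Inequality (4) involves only a small submatrix. With random trees, a bad entry is unlikely to belong to many of these submatrices.

**Theorem 3.** Use binary levels with a uniform offset $z\in\{0,\dots,2^{h-1}-1\}$ for the rows, where $h=\lceil\log n\rceil+1$. Independently, build the column tree by choosing a uniform root in each interval. Then queries take $\mathcal O(\log^2n)$ time with high probability. For every $A$ and every Monge $M$, the following hold.

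(a) For every $1\le\alpha<\infty$,
$$\bigl(\mathbb E\|B-A\|_\alpha^\alpha\bigr)^{1/\alpha}\le12h\,\|A-M\|_\alpha.$$

(b) If $|A-M|\le\eta$ outside $m$ arbitrary entries, then $|B-A|\le4h\eta$ outside a set of expected size $\mathcal O(m\log^2n)$.

Appendix A contains the proof. The filter is not given $\alpha$, $\eta$, or $m$. With $\eta=0$, part (b) bounds the number of changed entries.

### 4.2 Block Filter

Inserting many rows at once reduces the number of levels at which errors accumulate.

**Theorem 4.** For every integer $2\le b\le n$, there is a deterministic filter with $\mathcal O(b^2\log^3n)$ probes and ratio $8h^2+1$, where $h=\lceil\log_bn\rceil+1$.

*Proof.* Let $M$ be a nearest Monge matrix to $A$, at distance $\eta$. Use $b$-ary levels with offset 0.

Suppose that for each gap we have a Monge matrix on its new rows and its at most two bounding rows, within $\zeta$ of $M$. Glue these matrices level by level. If the existing rows are within $E$ of $M$, Lemma 2 puts the new rows within $E+2\zeta$. The result is therefore Monge and within $2h\zeta$ of $M$.

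We use this observation twice. First, fix a set $R$ of at most $b+1$ rows, and apply it to the columns of $A|_{R\times[n]}$. Each gap defines a block of size at most $(b+1)\times(b+1)$. Read the block and take a nearest Monge matrix to it, with a fixed rule for ties. This gives $\zeta=2\eta$. We obtain a Monge matrix $L_R$ within $4h\eta$ of $M$. One column of $L_R$ depends on at most $h$ blocks, so it costs $\mathcal O(hb^2)$ probes.

Second, glue the matrices $L_R$ over the row levels. The result is within $8h^2\eta$ of $M$, and hence within $(8h^2+1)\eta$ of $A$. At each level, a binary search over $\mathcal O(\log n)$ columns of $L_R$ evaluates (3). A query thus uses $\mathcal O(h^2b^2\log n)$ probes. ∎

Taking $b=\lfloor n^{\beta/3}\rfloor$ gives the bound in Table 1.

### 4.3 Relative Filter

Interval costs often vary widely in magnitude and are known only up to relative error. A uniform additive bound can then say nothing about the small entries that an optimal solution uses.

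A *distribution matrix* is a Monge matrix on $\{0,\dots,n\}^2$ whose row 0 and column 0 vanish. Equivalently, $M[i,j]=\rho([i]\times[j])$ for nonnegative weights $\rho$ on $[n]^2$.

**Theorem 5.** Let $M$ be a distribution matrix whose nonzero entries lie in $[1,U]$, where $U\ge2$ is known. Suppose that $|A-M|\le\varepsilon M$ entrywise, with $\varepsilon\le1/10$. Given access only to $A$, deterministic preprocessing in $\mathcal O(n\log^2n\log U)$ time yields a distribution matrix $B$ with
$$|B-M|\le\mathcal O(\varepsilon\log^2n)\,M$$
entrywise. Each entry of $B$ is available in $\mathcal O(\log^2n\log U)$ time.

Appendix B contains the proof. It applies the basic filter once for each order of magnitude and combines the resulting cell masses.

## 5 Limits of Local Repair

An algorithm that reads all of $A$ achieves ratio 1. The next theorem shows that locality itself forces a loss. It also covers algorithms whose output is sometimes not Monge.

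**Theorem 6.** Fix $\beta\in(0,1)$, let $n$ be sufficiently large, and let $q\ge\log n$ be an integer. Consider a randomized algorithm that makes at most $n^{2-\beta}$ preprocessing probes. It then answers each query with at most $q$ probes and read-only access to its seed and preprocessing result. Suppose that for every $A$ with $\operatorname{dist}(A)\le1$, with probability at least $2/3$, its answers form a Monge matrix $B$ with $\|B-A\|_\infty\le K$. Then
$$K=\Omega\!\left(\frac{\beta\log n}{\log q}\right).$$

Appendix C contains the proof. We hide a sequence of nested column intervals, each of which reveals one more unit of noise. The Monge inequalities force the algorithm to keep, inside each interval, the row differences that it chose outside. These choices accumulate error, although the input stays within distance 1 of a Monge matrix.

## 6 Applications

We first give the general reduction and then apply it to partitioning. All trees in this section are balanced.

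### 6.1 Arbitrary Monge Algorithms

**Corollary 1.** Let $\mathcal X$ be a fixed family of matrices with $\|X\|_1\le W$ for all $X\in\mathcal X$. Suppose that an algorithm maximizes $\sum_{i,j}X[i,j]M[i,j]$ over $\mathcal X$ in time $T$ for every Monge $M$. Then, for every $A$, a solution within
$$2W\delta_{\max}\le8W\operatorname{dist}(A)\log n$$
of the optimum for $A$ can be found in $\mathcal O(T\log^2n)$ time.

*Proof.* Run the algorithm on the output of the basic filter. By Theorem 2, the value of every solution changes by at most $W\delta_{\max}$. Apply this to the returned solution and to an optimal one, and use (1). ∎

The same substitution works for problems with other objectives. Chan's algorithm selects an entry of given rank in a Monge matrix in $n^{4/3}\operatorname{polylog}n$ expected time [6]. The structure of Kaplan et al. answers submatrix maximum queries in polylogarithmic time after near-linear preprocessing [14]. Through the filter, both keep these bounds on every $A$ and return values within $\delta_{\max}$ of the true ones.

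### 6.2 PLBF and Interval Partitioning

We use the following result of Chi and Lian [8]. Consider the complete acyclic graph on $0,\dots,n$ with weights satisfying
$$w(i,j)+w(i',j')\le w(i,j')+w(i',j)\qquad(i<i'<j<j').$$
A minimum-weight path from $0$ to $n$ with exactly $k$ edges can be found deterministically in $\mathcal O(n\log n)$ time.

For PLBF, put $V=\max\{1,\log(1/\min_i h_i)\}$, so that $|d_{\rm KL}|\le V$. Define the $N\times N$ matrix
$$A[p,i]=\begin{cases}d_{\rm KL}(i,p)&(i\le p),\\-4V(i-p)^2&(i>p).\end{cases}$$
The function $-\max(i-p,0)^2$ gives every cell nonnegative mass. It gives mass at least 1 to each cell having a corner with $i>p$. Hence no rectangle with such a corner has negative mass in $A$. The value $\delta_{\max}$ of $A$ is therefore the quantity of [19], computed over $N$ rows instead of $N-1$.

**Corollary 2.** For all positive $g_i,h_i$ and every $k\le N$, a partition into $k$ regions with divergence within $2k\delta_{\max}$ of the maximum can be found in $\mathcal O(N\log^3N)$ time. If its regions satisfy $FG/H\le1$, it uses at most $2c|\mathcal S|k\delta_{\max}$ bits more than the best $k$-region PLBF on these segments.

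*Proof.* Apply Corollary 1 with $W=k$, giving the edge $(i-1,p)$ weight $-B[p,i]$. Expression (2) is exact for the returned partition and is a lower bound for every other partition. ∎

For comparison, fast PLBF++ takes $\mathcal O(Nk\log N)$ time and loses at most $(k-1)\delta_{\max}$ in divergence [19]. Under relative errors, we can remove $k$ from the error bound as well.

**Corollary 3.** Let $\operatorname{cost}(i,j)=\sum_{i\le a\le b\le j}\rho(a,b)$, with $\rho\ge0$ and nonzero costs in a known range $[1,U]$, where $U\ge2$. Suppose that a fixed oracle returns each cost with relative error at most $\varepsilon\le\varepsilon_0/\log^2n$, where $\varepsilon_0$ is a small absolute constant. Then a $(1+\mathcal O(\varepsilon\log^2n))$-approximate minimum-cost partition of $[n]$ into $k$ intervals can be found in $\mathcal O(n\log^3n\log U)$ time.

*Proof.* Give empty intervals cost 0. Then $M[x,y]=\operatorname{cost}(n+1-x,y)$ is a distribution matrix. Apply Theorem 5 and run the path algorithm with $w(i,j)=B[n-i,j]$. The cost of every partition changes by a factor $1\pm\mathcal O(\varepsilon\log^2n)$. ∎

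## 7 Discussion

We comment on the scope of the results and on what remains open.

**On the questions of Sato and Matsui.** The filter gives a $\delta_{\max}$-type guarantee to SMAWK and to every other Monge algorithm, at a cost of $\mathcal O(\log^2n)$ per entry. We do not analyze unmodified fast PLBF#, and Corollary 2 remains instance-specific. Its running time improves on fast PLBF++ when $k$ grows faster than $\log^2N$. We have not run experiments.

**On the remaining gap.** For $\log^4n\le q\le n$, the best ratio lies between $\Omega(\log n/\log q)$ and
$$\mathcal O\bigl(\min\{\log n,\ (\log n/\log q)^2\}\bigr).$$
Its exact order is open. The lower bound concerns the maximum norm and does not rule out better guarantees in the settings of Theorem 3.

## 8 Conclusion

Algorithms for Monge matrices need not be analyzed one at a time on imperfect inputs. A single filter presents them with an exactly Monge matrix, using $\mathcal O(\log^2n)$ probes per entry and losing a logarithmic factor against the best global repair. In the maximum norm, this loss is nearly optimal for polylogarithmically many probes.

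## Appendix A: Proof for Theorem 3

A random binary search tree has depth $\mathcal O(\log n)$ with high probability. The time bound therefore follows from the proof of Theorem 1. For the error bounds, we first analyze one sequence.

**Lemma 3.** If $x^*$ is nondecreasing and $\alpha\ge1$, then a random column tree satisfies $\mathbb E\|\tilde x-x^*\|_\alpha^\alpha\le\|x-x^*\|_\alpha^\alpha$.

*Proof.* We can generate $\tilde x$ as follows. Choose a uniform root $a$. Replace $x_j$ by $\min(x_j,x_a)$ for $j<a$ and by $\max(x_j,x_a)$ for $j>a$. Then recurse on both sides.

Put $\Phi(u)=|u|^\alpha$. The first step changes only entries that form an inversion with the root. A pair $a<j$ with $x_a>x_j$ contributes
$$\frac1n\Bigl(\Phi(x_a-x_j^*)+\Phi(x_j-x_a^*)-\Phi(x_a-x_a^*)-\Phi(x_j-x_j^*)\Bigr)$$
to the expected change of $\|x-x^*\|_\alpha^\alpha$. The first two arguments lie between the last two and have the same sum. By convexity, the contribution is nonpositive. Induction on the length completes the proof. ∎

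**Part (a).** Put $w_i=\|A[i]-M[i]\|_\alpha$, with $w_i=0$ outside $[n]$. Fix the offset. For a row $u$ depending on the column tree, write $\|u\|_*=(\mathbb E\|u\|_\alpha^\alpha)^{1/\alpha}$.

At row $p$, Lemma 3 with $x^*=M[p]-M[l]$ and the triangle inequality give $\|\tilde x-x\|_*\le2(w_l+w_p)$. Likewise, $\|\tilde y-y\|_*\le2(w_p+w_r)$. Unrolling (5) gives
$$\|e[i]\|_*\le\sum_{p\in\operatorname{Anc}(i)}(2w_l+4w_p+2w_r),$$
where $l,r$ are the neighbors of $p$.

Let $i_s^-\le i\le i_s^+$ be the closest integers congruent to $z$ modulo $2^{h-s}$. An ancestor that is new at level $s$ equals $i_s^-$ or $i_s^+$. Its neighbors, when present, are $i_{s-1}^-$ and $i_{s-1}^+$. Hence
$$\|e[i]\|_*\le6\sum_{s=1}^h\bigl(w_{i_s^-}+w_{i_s^+}\bigr).$$

For a random offset, $|i_s^\pm-i|$ is uniform on $\{0,\dots,2^{h-s}-1\}$. Consequently, for each $s$ and each sign,
$$\mathbb E_z\sum_i w_{i_s^\pm}^\alpha\le\sum_iw_i^\alpha.\tag{6}$$
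Minkowski's inequality over the $2h$ terms proves (a).

**Part (b).** By (4), the bound can fail at $(i,j)$ only if $\operatorname{Anc}(i)\times\operatorname{Anc}(j)$ contains an exceptional entry $(a,a')$. Inequality (6) holds for all nonnegative $w$. Applying it to the indicator of $a$ shows that $a$ is an ancestor of at most $2h$ rows in expectation.

Column $a'$ is an ancestor of $j$ with probability $1/(|j-a'|+1)$, so it is an ancestor of $\mathcal O(\log n)$ columns in expectation. The two trees are independent. Summing over the $m$ exceptional entries proves (b). ∎

## Appendix B: Proof for Theorem 5

Write $M[x,y]=\rho([x]\times[y])$. Put $\theta_t=16^t$ for $-1\le t\le T$, where $T=\lceil\log_{16}U\rceil$.

**Staircases.** For each $t$, start at row $i=1$ and repeat the following *step* until all rows are used.

1. Find $j\in\{0,\dots,n\}$ with $A[i,j]\le2\theta_t$ such that $j=n$ or $A[i,j+1]>2\theta_t$.
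2. Find $i'\ge i$ with $A[i',j]\le8\theta_t$ such that $i'=n$ or $A[i'+1,j]>8\theta_t$.
3. Add $\{i,\dots,i'\}\times[j]$ to a set $S_t$, and continue at row $i'+1$.

Bisection finds these indices even though $A$ need not be monotone. The column $j'$ of the next step satisfies
$$M[i'+1,j']\le2\theta_t/0.9<8\theta_t/1.1<M[i'+1,j].$$
Thus $j'<j$, and $S_t$ is closed under decreasing either coordinate within $[n]^2$. Monotonicity of $M$ also gives
$$M<9\theta_t\ \text{ on }S_t,\qquad M>\theta_t\ \text{ on }[n]^2\setminus S_t.\tag{7}$$
It follows that $S_{t-1}\subseteq S_t$, that $S_T=[n]^2$, and that $\rho=0$ on $S_{-1}$.

Every step except the last has a *witness* $\{i+1,\dots,i'+1\}\times[j]$. Its weight is $M[i'+1,j]-M[i,j]>\theta_t$. The witnesses for one $t$ are disjoint.

Let $Q=[x]\times[y]$. Split $Q\cap S_t$ into rectangles as follows. Use one rectangle for all steps with $j\ge y$, and one for each step with $j<y$ and $i\le x$. All steps of the second kind, except possibly the last, have their witnesses in $Q$. The number of rectangles is therefore
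$$m_t\le\min\{n,\ 2+M[x,y]/\theta_t\}.\tag{8}$$

**Repair at one magnitude.** For $t\ge0$, put $Z_t[x,y]=|([x]\times[y])\setminus S_t|$ and
$$A_t=A\cdot\mathbf 1_{S_t}+18\theta_tZ_t,\qquad M_t=M\cdot\mathbf 1_{S_t}+18\theta_tZ_t,$$
with entrywise products. Identify a cell with its corner $(i,j)$ of largest indices. A cell in $S_t$ has mass $\rho(i,j)$ in $M_t$. A cell outside $S_t$ receives $18\theta_t$ from the second term and, by (7), at least $-18\theta_t$ from the first. Hence $M_t$ is Monge, and $\|A_t-M_t\|_\infty\le9\varepsilon\theta_t$.

Apply the basic filter with balanced trees to $A_t$, and let $\nu_t\ge0$ be the cell masses of the output. By Theorem 2, every rectangle $R\subseteq S_t$ satisfies
$$|\nu_t(R)-\rho(R)|=\mathcal O(\varepsilon\theta_t\log n).\tag{9}$$

**Combining the magnitudes.** Define
$$B[x,y]=\sum_{t=0}^T\bigl(\nu_t(Q\cap S_t)-\nu_t(Q\cap S_{t-1})\bigr).\tag{10}$$
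This is a distribution matrix, with weights $\nu_t$ on $S_t\setminus S_{t-1}$. Replacing every $\nu_t$ by $\rho$ in (10) gives $M[x,y]$.

Put $v=M[x,y]$. If $v\le\theta_{t-1}$, then $Q\subseteq S_{t-1}$ by (7), and term $t$ vanishes in both sums. In particular, $v=0$ implies $B[x,y]=0$. Otherwise $\theta_t<16v$, and (8) and (9) bound the error of term $t$ by
$$\mathcal O(\varepsilon\log n)\,\theta_t(m_t+m_{t-1})=\mathcal O(\varepsilon\log n)\min\{n\theta_t,v\}.$$
The values $n\theta_t\le v$ sum geometrically to $\mathcal O(v)$. Only $\mathcal O(\log n)$ other indices have $\theta_t<16v$. The total error is thus $\mathcal O(\varepsilon v\log^2n)$.

**Running time.** Each staircase takes $\mathcal O(n\log n)$ time. Store the prefix sums of its row lengths and the last row reaching each column. These give $Z_t[x,y]$ in constant time. Also store prefix sums of $\nu_t$ over the steps of $S_t$ and $S_{t-1}$, using $\mathcal O(n)$ filter queries.

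In each decomposition above, all but at most two rectangles are consecutive complete steps. Each term of (10) therefore needs $\mathcal O(1)$ filter queries and table lookups. There are $\mathcal O(\log U)$ terms. ∎

## Appendix C: Proof for Theorem 6

Put $m=\lfloor n^{\beta/3}\rfloor$, $w=30000q^2$, and $t=\lfloor\log m/(2\log w)\rfloor$. Note that $t\le q$. Some input has distance exactly 1, so $K\ge1$. It therefore suffices to prove $K\ge t/8$. We may assume $t\ge1$ and $K\le q$.

Call a run *successful* if $B$ is Monge and $\|B-A\|_\infty\le K$. We first consider an algorithm without preprocessing that succeeds with probability at least $0.65$ on the random input below. We handle preprocessing at the end.

**The random input.** Rows are the integers $i=\sum_{s=1}^t i_s2^{s-1}$, written as bit strings $(i_1,\dots,i_t)$. Columns form the interval $J_0=\{0,\dots,w^{2t}-1\}$. For $s=1,\dots,t$, make the following independent uniform choices:

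- one of the $w$ equal subintervals $G_s$ of $J_{s-1}$;
- one of the $w$ equal subintervals $J_s$ of $G_s$;
- a sign $\sigma_s\in\{-1,1\}$.

Thus $J_t$ is a single column $j^*$. Define a fixed matrix $C$ by $C[0,j]=0$ and
$$C[i,j]-C[i-1,j]=t\left\lfloor j/w^{2(t-s+1)}\right\rfloor,$$
where $s$ is the position of the lowest set bit of $i$. For $0\le s\le t$, put
$$A^{(s)}[i,j]=C[i,j]+\sum_{a\le s}\sigma_ai_a\mathbf 1[j\in J_a].$$
The input is $A=A^{(t)}$. We compare it with
$$M[i,j]=C[i,j]+\sum_{a\le t}\sigma_ai_a\mathbf 1[j\in J_{a-1}].$$
The sets $J_{a-1}\setminus J_a$ are disjoint, so $\|A-M\|_\infty\le1$.

To see that $M$ is Monge, consider the cell with rows $i-1,i$ and columns $j-1,j$. Let $s$ be the position of the lowest set bit of $i$. Term $a$ contributes at least $-1$ to its mass. It contributes only if $a\le s$ and an end of $J_{a-1}$ separates the two columns. In that case $j$ is a multiple of $w^{2(t-s+1)}$, so $C$ contributes $t$. In every other case, the contribution of $C$ is nonnegative. Hence $\operatorname{dist}(A)\le1$.

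An *$s$-group* is a set of $2^s$ rows sharing the bits $\tau=(i_{s+1},\dots,i_t)$. For two rows $i,i'$ of one $s$-group, the difference $A^{(s-1)}[i',j]-A^{(s-1)}[i,j]$ is constant on $J_{s-1}$. Moreover,
$$A[i',j]-A[i,j]=A^{(s-1)}[i',j]-A^{(s-1)}[i,j]+\sigma_s(i'_s-i_s)\mathbf 1[j\in J_s].\tag{11}$$

**Choosing two rows.** Let $B^{(s)}$ be the output on $A^{(s)}$, with one common seed, and put $B=B^{(t)}$. The *past* at level $s$ consists of the seed and all choices at lower levels. It determines $B^{(s-1)}$.

We choose bits $\pi_1,\dots,\pi_t$ in order, with $\pi_1,\dots,\pi_{s-1}$ determined by the past at level $s$. Write $\pi$ for this prefix and $\bar\pi$ for its complement. For a matrix $X$, a group $\tau$, and a column $j$, put
$$O_s(X,\tau,j)=\tfrac12\Bigl(X[(\pi,1,\tau),j]-X[(\pi,0,\tau),j]+X[(\bar\pi,1,\tau),j]-X[(\bar\pi,0,\tau),j]\Bigr).$$
Let $g_s$ be the first column of $G_s$. Let $Z_s(\tau)$ be $O_s(B^{(s-1)}-A^{(s-1)},\tau,g_s)$, clipped to $[-2K-2,2K+2]$, and let $Z_s$ be its average over $\tau$. Set $\pi_s=1$ if $Z_s\ge\sigma_s$, and $\pi_s=0$ otherwise.

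Write $e=B-A$. Let $R_s$ be the average over $\tau$ of
$$e[(\pi_1,\dots,\pi_s,\tau),j^*]-e[(\bar\pi_1,\dots,\bar\pi_s,\tau),j^*].$$
Then $R_0=0$, and a successful run has $R_t\le2K$. Expanding the averages gives
$$R_s-R_{s-1}=(2\pi_s-1)\operatorname*{avg}_\tau O_s(e,\tau,j^*).\tag{12}$$

**Most groups cannot react to $\sigma_s$.** Fix the past and an $s$-group $D$. For each of the $w$ candidates $G$ for $G_s$, consider eight queries. Four are the corners of $D\times G$. The other four are the entries used by $O_s$ in the first column of $G$.

Call $D$ *exposed* if one of these $8w$ queries, run on $A^{(s-1)}$, probes a column of $J_s$. These probes are determined by the past, and $J_s$ is uniform among $w^2$ disjoint intervals. Hence $D$ is exposed with probability at most $8q/w$. If $D$ is not exposed, then $B$ and $B^{(s-1)}$ agree on all these queries, because the two inputs agree outside $J_s$.

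Let $u_G$ be the mass of $D\times G$ in $B^{(s-1)}$. Call $D$ *heavy* if all $u_G$ are nonnegative, their sum is at most $4K+1$, and $u_{G_s}>1/8$. The numbers $u_G$ are determined by the past, so this has probability at most $8(4K+1)/w$.

Let $f_s$ be the fraction of $s$-groups that are exposed or heavy. Since $K\le q$,
$$\mathbb E[(4K+3)f_s]\le7q\cdot48q/w\le1/80.\tag{13}$$

Now suppose that the run on $A$ is successful and that $D$ is neither exposed nor heavy. The $u_G$ are then masses in the Monge matrix $B$. They are nonnegative, and their sum is at most the mass of $D\times J_{s-1}$ in $B$. By (11), that mass is at most $4K+1$. Since $D$ is not heavy, $u_{G_s}\le1/8$.

Consequently, every difference between two rows of $B$ in $D$ changes by at most $1/8$ from column $g_s$ to column $j^*$. Together with (11), this gives
$$\bigl|O_s(e,\tau,j^*)-(Z_s(\tau)-\sigma_s)\bigr|\le1/8.$$
The clipping is inactive here, because $|O_s(e,\tau,j^*)|\le2K$ bounds the unclipped value by $2K+9/8$. For every other group, the left-hand side is at most $4K+3$. By (12) and the choice of $\pi_s$, a successful run therefore satisfies
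$$2K\ge R_t\ge\sum_{s=1}^t|Z_s-\sigma_s|-\frac t8-(4K+3)\sum_{s=1}^tf_s.\tag{14}$$

**Summing the levels.** The value $Z_s$ is determined by the past and $G_s$. Thus the events $\sigma_s=-\operatorname{sign}(Z_s)$, with $\operatorname{sign}(0)=1$, are independent and each has probability $1/2$. Each implies $|Z_s-\sigma_s|\ge1$. The first sum in (14) is therefore at least $t/2$ with probability at least $1/2$.

By (13) and Markov's inequality, $(4K+3)\sum_sf_s\le t/8$ with probability at least $0.9$. Since $0.35+0.5+0.1<1$, both bounds hold in some successful run. In that run, (14) gives $2K\ge t/4$, as required.

**Allowing preprocessing.** Pad $C$, $A$, and $M$ to size $m\times m$ by repeating their last row and column. Place $\lfloor n/m\rfloor^2$ copies of $C$ as disjoint tiles in an $n\times n$ matrix, with zeros elsewhere. Let $Y$ have mass 0 on cells inside a tile and mass 1 on all other cells. Add $\Lambda Y$, where $\Lambda$ is so large that replacing any one copy of $C$ by any possible $M$ yields a Monge matrix. Call this fixed matrix $X$.

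Replace the copy of $C$ in a uniformly random tile by $A$. The resulting input has distance at most 1. On $X$, the preprocessing probes the chosen tile with probability at most $n^{2-\beta}/\lfloor n/m\rfloor^2=o(1)$. If it does not, it behaves identically on the modified input.

We can therefore simulate the preprocessing on $X$, without probing $A$, and regard the chosen tile as part of the seed. We answer queries within that tile and subtract $\Lambda Y$, which changes none of its masses. This is a $q$-probe algorithm for $A$ without preprocessing, and it succeeds with probability at least $2/3-o(1)\ge0.65$. The bound $K\ge t/8$ follows. ∎
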